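# Maximum Likelihood Projection onto Totally Positive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a distribution on $\mathbb R^d$ with finite support, the likelihood has a unique maximizer among the distributions which are multivariate totally positive of order two (MTP2). It is shown that, in every fixed dimension, this map is uniformly continuous in the Kuiper norm. It therefore extends to a projection defined for all distributions on $\mathbb R^d$. The copula of the projection is the unique solution of an explicit entropy minimization problem, even if it is singular or has infinite information. Consequently, the unpenalized nonparametric maximum likelihood estimator from an i.i.d. sample converges to the projection, uniformly over all sampling distributions, and it is consistent for every MTP2 distribution. No rate is obtained. For $d\ge3$, the projection is not Hölder continuous with any exponent above $2/d$.

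## 1 Introduction

An estimator defined by a shape constraint needs no tuning parameter, but the constraint is rarely known to hold exactly. One would therefore like to know what is estimated when the data come from an arbitrary distribution. For log-concavity, Dümbgen, Samworth and Schuhmacher (2011) constructed a continuous maximum likelihood projection of all nondegenerate distributions with finite first moment, and Barber and Samworth (2021) quantified its continuity. This paper constructs such a projection for total positivity.

Mösching and Dümbgen (2024) estimate conditional distributions which increase in likelihood ratio order. Their method maximizes the empirical likelihood over the bivariate totally positive (TP2) distributions on the grid spanned by the data. Dümbgen and Mösching (2023) develop the corresponding notion for general bivariate distributions. They show that it is closed under weak convergence, that a TP2 distribution may have a singular part on an isotonic curve, and that minimum Kuiper distance estimators are consistent. Neither paper determines the limit of the likelihood estimator.

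Other work uses additional structure. Lauritzen, Uhler and Zwiernik (2019, 2021) treat Gaussian and other exponential families. The likelihood over MTP2 Lebesgue densities is unbounded, so Robeva et al. (2021) add log-concavity. Hütter et al. (2020) obtain rates for a binned, constrained estimator of bivariate Hölder densities which are bounded away from zero.

The main result, Theorem 2, requires no structure of this kind. In every dimension, maximum likelihood fitting has a unique continuous extension to all distributions, and this extension is uniformly continuous. Theorem 4 identifies it, and Corollary 7 gives the limit of the estimator.

The difficulty lies in the singular parts. Groups of coordinates may be nearly determined by each other, the groups may vary from place to place, and the maximal log-likelihood may tend to infinity. We bound an MTP2 density by its bivariate marginals, sharply enough to isolate the divergent part of the likelihood. We then show that the structure inside the groups drops out of the score equation in the limit. Infinite entropies are also handled by Ghosal, Nutz and Bernton (2022), for entropic optimal transport with two marginals and continuous costs. Here the function playing the role of the cost is itself optimized and may degenerate.

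Section 2 recalls the case of finite support. Section 3 states the results, and Section 4 contains the proofs.

## 2 Distributions with finite support

Fix $d\ge2$ and write $[d]=\{1,\dots,d\}$. A function $f$ is *supermodular* if $f(x)+f(y)\le f(x\wedge y)+f(x\vee y)$, and *submodular* if $-f$ is supermodular. A function $p\ge0$ is *MTP2* if $p(x)p(y)\le p(x\wedge y)p(x\vee y)$.

Cutting each axis into finitely many intervals $(a,b]$ partitions $\mathbb R^d$ into cells. A *step function* is constant on the cells of such a partition. A distribution is *MTP2* if its array of cell probabilities is MTP2 for every such partition. For $d=2$ this is the TP2 property of Dümbgen and Mösching (2023); for general $d$ compare Colangelo, Müller and Scarsini (2006).

We write $R\le_{\rm sm}G$ if $\int f\,dR\le\int f\,dG$ for all supermodular step functions $f$. This supermodular order forces equal marginals, and discretization extends the inequality to bounded continuous supermodular $f$. Relative entropy is denoted by $D(\cdot\|\cdot)$. The *information* of $G$ is $I(G)=D(G\|G_\otimes)$, where $G_\otimes$ is the product of the marginals of $G$.

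The next lemma is standard convex duality, see Lauritzen, Uhler and Zwiernik (2021, Theorems 3.5 and 4.4) and Csiszár (1975).

**Lemma 1.** *Let $R$ have mass function $w$ on a finite grid. Exactly one MTP2 mass function $p$ on this grid maximizes $\sum w\log p$. Its distribution $\Pi R$ is characterized among the MTP2 distributions by*
$$R\le_{\rm sm}\Pi R\qquad\text{and}\qquad \sum w\log p=\sum p\log p .$$
*Moreover,*
$$I(G)\ \ge\ I(\Pi R)+D(G\|\Pi R)\qquad\text{whenever }G\ge_{\rm sm}R. \tag{1}$$
*If strictly positive mass functions converge to $w$, their maximizers converge to $p$.*

Since the marginals are preserved, $\Pi R$ does not depend on the grid. For an empirical distribution $\hat R_n$, we call $\Pi\hat R_n$ the nonparametric maximum likelihood estimator. For $d=2$ it is the estimator of Mösching and Dümbgen (2024).

## 3 Arbitrary distributions

### 3.1 The projection

The Kuiper norm $\|\sigma\|_{\rm K}$ of a signed measure is the supremum of $|\sigma(A)|$ over all boxes $A$.

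**Theorem 2.** *The map $\Pi$ has a unique Kuiper continuous extension to all distributions on $\mathbb R^d$. There is an isotonic function $\omega_d$ with $\omega_d(0+)=0$ such that*
$$\|\Pi R-\Pi R'\|_{\rm K}\ \le\ \omega_d\bigl(\|R-R'\|_{\rm K}\bigr)\qquad\text{for all }R,R'.$$
*The distribution $\Pi R$ is MTP2 and satisfies $R\le_{\rm sm}\Pi R$. It equals $R$ if and only if $R$ is MTP2.*

Thus an arbitrary contamination of mass $\varepsilon$ moves the projection by at most $\omega_d(\varepsilon)$.

**Example 3.** Let $U$ be uniform on $(0,1)$. Let $S$ reflect each of countably many disjoint subintervals and fix all other points. Projecting the law of $(U,S(U))$ spreads each reflected segment uniformly over its square and keeps the rest on the diagonal. This follows from Lemma 1 for the analogous permutations, and from continuity. The projection may thus have a singular part, or a density with infinite information.

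### 3.2 A variational characterization

Let $X\sim R$ have marginal distribution functions $F_i$, and let $V_1,\dots,V_d$ be independent uniform variables, independent of $X$. The *checkerboard copula* $R^\square$ is the law of
$$\bigl((1-V_i)F_i(X_i-)+V_iF_i(X_i)\bigr)_{i\in[d]} .$$
One recovers $R$ by applying the marginal quantile functions. Copulas are viewed as measures on $(0,1)^d$.

For a copula $W$ define
$$q^W_{ij}(t)=W\{x:x_i\le t<x_j\},\qquad r^W_k(t)=\min_{j<k}q^W_{jk}(t)\quad(k\ge2).$$
The function $q^W_{ij}$ is 1-Lipschitz. For fixed $t$ it is a pseudometric in $(i,j)$, and its classes of distance zero form a partition $P^W(t)$ of $[d]$.

Let $E_B=\{t:B\in P^W(t)\}$. For a partition $\pi$ of $[d]$, put
$$L_\pi=\{x:\ x_B=t_B\mathbf 1\text{ with }t_B\in E_B,\text{ for each }B\in\pi\},$$
where $\mathbf 1$ denotes a vector of ones. These sets are disjoint. On their union $L$, let $\lambda$ be Lebesgue measure in the variables $(t_B)_{B\in\pi}$ on each $L_\pi$, and set
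$$\nu_W(dx)\ =\prod_{k\ge2:\ r^W_k(x_k)>0}\frac1{r^W_k(x_k)}\ \lambda(dx).$$
We write $D(G\|\nu_W)=\int\log(dG/d\nu_W)\,dG$ if $G\ll\nu_W$, and $D(G\|\nu_W)=\infty$ otherwise.

**Theorem 4.** *Let $R$ be any distribution on $\mathbb R^d$, and put $W=R^\square$ and $H=(\Pi R)^\square$.*

**(a)** *$H\ge_{\rm sm}W$, and $D(H\|\nu_W)$ is finite. For every $G\ge_{\rm sm}W$, the quantity $D(G\|\nu_W)$ is well defined and*
$$D(G\|\nu_W)\ \ge\ D(H\|\nu_W)+D(G\|H).$$
*Hence $H$ is the unique minimizer of $D(\cdot\|\nu_W)$ on $\{G:G\ge_{\rm sm}W\}$.*

**(b)** *For $i\ne j$, the integral of $\log(q^W_{ij}/q^H_{ij})$ over $\{q^W_{ij}>0\}$ is bounded by a constant depending only on $d$.*

**(c)** *$H$ has a Lebesgue density if and only if $q^W_{ij}>0$ almost everywhere for all $i\neq j$. In that case $(\Pi R_n)^\square\to H$ in total variation whenever finitely supported $R_n$ satisfy $\|R_n-R\|_{\rm K}\to0$.*

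The condition in (c) holds as soon as $W\{x_i=x_j\}=0$ for all $i\ne j$, even if $W$ is singular.

When the information is finite, $\Pi R$ is a maximum likelihood fit in the ordinary sense. For a supermodular step function $\theta$, let $R_\theta$ have density proportional to $e^\theta$ with respect to $R_\otimes$, and put
$$\Lambda(\theta)=\int\theta\,dR-\log\int e^\theta\,dR_\otimes .$$

**Corollary 5.** *Inequality (1) holds for every $R$, and $\sup_\theta\Lambda(\theta)=I(\Pi R)$. If this value is finite, then $R_{\theta_m}\to\Pi R$ in total variation for every maximizing sequence $(\theta_m)$.*

**Example 6.** Let $R=\mathcal N(0,\Sigma)$ be nondegenerate. Lauritzen, Uhler and Zwiernik (2019) show that the Gaussian MTP2 fit $\hat\Sigma$ has the diagonal of $\Sigma$ and satisfies, for $i\ne j$,
$$\hat\Sigma_{ij}\ge\Sigma_{ij},\qquad(\hat\Sigma^{-1})_{ij}\le0,\qquad(\hat\Sigma_{ij}-\Sigma_{ij})(\hat\Sigma^{-1})_{ij}=0 .$$
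Then $N=\mathcal N(0,\hat\Sigma)\ge_{\rm sm}R$ by Müller and Scarsini (2000). Any $G\ge_{\rm sm}R$ has covariances at least $\Sigma_{ij}$, so $I(G)\ge\int\log(dN/dR_\otimes)\,dG\ge I(N)$. Thus $\Pi R=N$.

### 3.3 Consistency

**Corollary 7.** *Let $\hat R_n$ be the empirical distribution of $n$ independent observations from an arbitrary distribution $R$ on $\mathbb R^d$. Then $\|\Pi\hat R_n-\Pi R\|_{\rm K}\to0$ almost surely, and*
$$\sup_R\ \mathbb E\,\|\Pi\hat R_n-\Pi R\|_{\rm K}\ \to\ 0 .$$
*Under the condition of Theorem 4(c), the density of $(\Pi\hat R_n)^\square$ converges almost surely in $L^1$ to that of $(\Pi R)^\square$.*

In particular, every MTP2 copula density is estimated consistently in $L^1$, without smoothness or boundedness assumptions. For $d=2$, Section 3.3 of Dümbgen and Mösching (2023) now applies to the likelihood estimator. Its conditional quantile curves converge locally uniformly on each open interval, within the range of the covariate, on which the minimal and maximal quantile curves of $\Pi R$ agree.

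The proof of Theorem 2 uses compactness and gives no explicit $\omega_d$. Whether $\Pi$ is Hölder continuous is not settled here, but the exponent would have to deteriorate with the dimension.

**Lemma 8.** *Let $d\ge3$ and let $U$ be the independence copula. There are copulas $W_N$ with $\|W_N-U\|_{\rm K}=O(N^{-d})$ and $\liminf_N N^2\|\Pi W_N-U\|_{\rm K}>0$.*

## 4 Proofs

The letter $C$ denotes constants depending only on $d$.

### 4.1 Basic tools

Let $X\sim H$ have a positive MTP2 density. We use the following facts from Karlin and Rinott (1980).

- Marginal and conditional densities are MTP2, and under them decreasing events are positively correlated.
- $H(X_{B^c}\le v\mid X_B=x_B)$ is antitonic and $H(X_{B^c}\ge v\mid X_B=x_B)$ is isotonic in $x_B$.
- By the four functions theorem, $H(A)H(A')\le H(A'')$ if $A''$ contains $A\wedge A'$ or $A\vee A'$.

Taking minima over $j$ and then maxima over $i$, the last fact gives, for nonempty and possibly overlapping $S,T\subset[d]$,
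$$H(X_S>s\mathbf 1,\ X_T\le u\mathbf 1)\ \ge\prod_{i\in S,\,j\in T}H(X_i>s,\ X_j\le u). \tag{2}$$
For a copula, this implies $H(X_B\in J^B)\ge|J|^{d^2}$ for every interval $J\subset(0,1)$.

Let $f\ge0$ be submodular. For an interval $I$, let $x^I$ arise from $x$ by moving each coordinate to the nearest point of $\bar I$. For finitely many intervals with disjoint interiors,
$$\sum_If(x^I)\ \le\ f(x)+\sum_{\text{endpoints }t}f(t\mathbf 1). \tag{3}$$
To see this, apply $f(y\wedge t\mathbf 1)+f(y\vee t\mathbf 1)\le f(y)+f(t\mathbf 1)$ at the endpoints from left to right, and discard the terms belonging to gaps.

If $f$ is lower semicontinuous and submodular with values in $[0,\infty]$, on $(0,1)^d$ or on a finite grid, then
$$\int f\,dG\le\int f\,dW\qquad\text{whenever }G\ge_{\rm sm}W. \tag{4}$$
Indeed, unless $f\equiv\infty$, the functions $\inf_y\{f(y)+m\|x-y\|_1\}$ are bounded, continuous and submodular (Topkis, 1978), and they increase to $f$.

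**Lemma 9.** *(a) $\|R^\square-R'^\square\|_{\rm K}\le C\|R-R'\|_{\rm K}$. (b) If $W$ is a copula, every $G\ge_{\rm sm}W$ satisfies $q^G_{ij}\le q^W_{ij}$ and is concentrated on the set $L$ of $W$.*

**Proof.** (a) We have $R^\square(\{x\le u\})=\int\prod_i\psi_i(x_i)\,dR$, where $\psi_i$ has the form $1_{(-\infty,a)}+\vartheta1_{\{a\}}$ with $\vartheta\in[0,1]$ and has $R$-mean $u_i$. Define $\psi_i'$ likewise for $R'$. Two such functions are pointwise ordered, so
$$\int|\psi_i-\psi_i'|\,dR=\Bigl|\int\psi_i'\,d(R'-R)\Bigr|\le\|R-R'\|_{\rm K}.$$
Since $\prod_i\psi_i'$ is a mixture of indicators of orthants, the claim follows.

(b) The inequality holds because $1\{x_i\le t<x_j\}$ is submodular. Let $Z$ be the closed set $\{q^W_{ij}=0\}$. Using a countable dense subset of $Z$, we see that $G$-almost surely no point of $Z$ lies strictly between $x_i$ and $x_j$. So $x_i\in Z$ implies $x_j=x_i$, unless $x_i$ is one of the countably many endpoints of the gaps of $Z$. Hence, almost surely, $x$ is constant on the class of $i$ in $P^W(x_i)$ for every $i$. This means $x\in L$. ∎

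### 4.2 Proofs for Section 2

**Proof of Lemma 1.** If $w>0$, the strictly concave function $\sum(w\theta-e^\theta)$ attains its maximum on the cone of supermodular $\theta$. For $p=e^\theta$, optimality gives $\sum(w-p)f\le0$ for all supermodular $f$, with equality for constants and for $f=\theta$.

For general $w$, take strictly positive $w_m\to w$ and a limit point $p$ of the corresponding solutions. Then $p$ is MTP2, dominates $w$, and satisfies $\sum w\log p\ge\sum p\log p$ by upper semicontinuity. For any $p$ with these three properties and any MTP2 mass function $p'$, inequality (4) yields
$$\sum w\log p'\le\sum p\log p'\le\sum p\log p\le\sum w\log p .$$
The middle inequality is strict unless $p'=p$. This proves uniqueness, the characterization and the convergence. If $g$ is the mass function of $G\ge_{\rm sm}R$, then $\sum g\log p\ge\sum w\log p=\sum p\log p$, which gives (1). ∎

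### 4.3 Density bounds

Call $R$ *regular* if it is concentrated on a finite grid and charges all its points. We then call $(W,H)=(R^\square,(\Pi R)^\square)$ a *fitted pair*. Both copulas have positive step densities, and the density $h$ of $H$ is MTP2. Conditioning on the variables $V_i$ and using Lemma 1 gives
$$\int f\,dW\le\int f\,dH\quad\text{for bounded Borel supermodular }f,\text{ with equality for }f=\log h. \tag{5}$$

Fix a fitted pair. Write $q_{ij}=q^H_{ij}$ and $r_k=r_k^H$, and let $h_B$ be the marginal densities. For nonempty $B\subset[d]$ put
$$\ell^B(x_B)=\sum_{k\in B,\ k>\min B}\log\frac{2^d}{r_k^B(x_k)}-\log h_B(x_B),\qquad r_k^B=\min_{j\in B,\,j<k}q_{jk},$$
and let $\ell=\ell^{[d]}$. These functions are submodular. Each $\log q_{jk}$ is integrable because $h$ is bounded away from zero. So (5) gives $\int\ell\,dW=\int\ell\,dH$.

The *leaders* of a partition $\pi$ are the minima of its blocks, except the index 1. Define
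$$h^\pi(x)=\frac{h(x)}{\prod_{B\in\pi}h_B(x_B)},\qquad\alpha^\pi(x)=\sum_{k\text{ leader}}\log\frac{2^d}{r_k(x_k)} .$$
Let $\delta_x(i,j)$ be the $H$-probability that exactly one of $X_i\le x_i$ and $X_j\le x_j$ occurs. Then
$$q_{ij}(x_i)\ \le\ \delta_x(i,j)\ \le\ 2q_{ij}(x_i)+|x_i-x_j|. \tag{6}$$
Call $B$ *tight at $x$* if
$$\max_{i,j\in B}\delta_x(i,j)<2^{-d}\min_{i\in B,\,j\notin B}\delta_x(i,j).$$
Singletons and $[d]$ are always tight.

**Lemma 10.** *If all blocks of $\pi$ are tight at $x$, then*
$$\ell(x)-\sum_{B\in\pi}\ell^B(x_B)\ \ge\ \alpha^\pi(x)-\log h^\pi(x)\ \ge\ 0 .$$
*Moreover, $\ell^B\ge0$ everywhere, for every $B$.*

**Proof.** The first inequality follows from $r_k^B\ge r_k$. For disjoint $S,T$ with union $A$, integrate $h_A(x)h_A(y)\le h_A(x\wedge y)h_A(x\vee y)$ over $\{y_S\le x_S,\ y_T>x_T\}$. This gives
$$h_A(x_A)\,H(X_S\le x_S,\ X_T>x_T)\ \le\ h_S(x_S)\,h_T(x_T). \tag{7}$$

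Let $A$ be a union of at least two blocks, and let $\Delta=\max_{i,j\in A}\delta_x(i,j)$. For some split of $A$ into nonempty $S,T$, the probability in (7) is at least $2^{-d}\Delta$. If this split separated two elements $i,j$ of a block, then $\delta_x(i,j)\ge2^{-d}\Delta$, contrary to tightness. So $S$ and $T$ are unions of blocks.

For the leader $k=\max(\min S,\min T)$, inequality (6) gives $\Delta\ge r_k(x_k)$. Hence $h_A\le h_Sh_T\,2^d/r_k(x_k)$. Starting with $A=[d]$ and splitting down to the blocks uses each leader exactly once. This proves the second inequality. The same argument for $h_B$ and singletons shows $\ell^B\ge0$. ∎

**Lemma 11.** *For every $B$, $\int(\ell^B)^2\,dH\le C$ and $\int_0^1\ell^B(t\mathbf 1)\,dt\le C$.*

**Proof.** We take $B=[d]$, the other cases being identical. Put $\rho_{jk}(x)=\bigl|\int_{x_j}^{x_k}dt/q_{jk}(t)\bigr|$ and $\rho=\sum_{j<k}\rho_{jk}$. By Fubini's theorem, $\int\rho_{jk}\,dH=2$. Let
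$$f(x)=\prod_{k=2}^d\ \sum_{j<k}\frac1{q_{jk}(x_k)\,(1+\rho_{jk}(x))^2}.$$
Integrating over $x_d,\dots,x_2$ in turn shows that $\int(f/h)\,dH\le(2d)^d$. Keeping in each sum a term with $q_{jk}(x_k)=r_k(x_k)$ gives
$$0\le\ell\le C+\log(f/h)+2d\log(1+\rho).$$
This proves the first claim. The second follows because the comonotone copula minimizes integrals of submodular functions (Tchen, 1980). ∎

The next lemma shows that fitting cannot make coordinates much more tightly coupled than they are in the data.

**Lemma 12.** *For $i\ne j$, $\int_0^1\log(q^W_{ij}/q_{ij})\,dt\le C$.*

**Proof.** The cells meeting the diagonal form a chain in the grid. Extend it to a maximal chain $z^0<\dots<z^N$. Let $A(x)=\sum_iA_i(x_i)$ be the additive step function which agrees with $\log h$ on this chain. Telescoping along $x\wedge z^0,\dots,x\wedge z^N$ shows that $\log h\le A$, as in the greedy algorithm of Edmonds (1970). So $c=A-\log h$ is nonnegative, submodular and zero on the diagonal. By (5) and Lemma 11,
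$$\int c\,dW=\int c\,dH=\int\ell\,dH-\int_0^1\ell(t\mathbf 1)\,dt\le C .$$

We construct a copula $G$ with small density for which $\int c\,dG\le C$. For a dyadic interval $I$, join $i$ and $j$ if $\inf_Iq^W_{ij}<(2^d+d)|I|$, and let $P_I$ be the partition into connected components. It becomes finer as $I$ shrinks, and it is discrete for all small $I$ around a given $t\in(0,1)$.

Generate the binary digits of a vector $Y$ successively. When the coordinates in a block $B\in P_I$ are known to lie in $I$, they receive one common fair digit. Different blocks use independent digits. The law $G$ of $Y$ is a copula.

Let $n_k(t)$ count the dyadic intervals $I\ni t$ for which $k$ is not the minimum of its block. Then $G$ has density at most $\prod_{k\ge2}2^{n_k(x_k)}$. In the smallest of these intervals, $k$ is connected to some $j<k$. The triangle inequality and the Lipschitz property give $r^W_k(t)\le C2^{-n_k(t)}$, which is trivial if $n_k(t)=0$. As $D(G\|H)\ge0$, we obtain
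$$\int\log h\,dG\ \le\ C+\sum_{k\ge2}\int_0^1\log(1/r^W_k)\,dt. \tag{8}$$

For $i\neq j$, let $\mathcal I_{ij}$ consist of the maximal dyadic intervals $I$ for which $P_I$ separates $i$ and $j$. They are disjoint, and almost surely one of them contains both $Y_i$ and $Y_j$. For $I\in\mathcal I_{ij}$, the event that $x_j$ is below $I$, $x_i$ is above $I$ and no coordinate is in $I$ has $W$-probability at least $2^d|I|$. On this event $x^I$ is a vertex of $\bar I^d$. Hence some vertex $z_I^{ij}$, with $i$th coordinate $\sup I$ and $j$th coordinate $\inf I$, satisfies
$$|I|\,c(z^{ij}_I)\le\int c(x^I)\,W(dx).$$

Let $Z^{ij}=z_I^{ij}$ for the interval $I\in\mathcal I_{ij}$ containing $Y_i$, and let $Z^{ii}=Y_i\mathbf 1$. Since $Z^{ij}_i\ge Y_i$ and $Z^{ij}_j\le Y_j$, we have $Y=\bigvee_i\bigwedge_jZ^{ij}$. Therefore $c(Y)\le\sum_{i\neq j}c(Z^{ij})$, and (3) gives $\int c\,dG\le d^2\int c\,dW\le C$.

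Consequently, by Lemma 11,
$$\sum_{k\ge2}\int_0^1\log(1/r_k)\,dt\le C+\int\log h\,dH\le C+\int A\,dG\le C+\int\log h\,dG .$$
Together with (8), this bounds $\sum_k\int\log(r_k^W/r_k)\,dt$. All terms are nonnegative by Lemma 9(b). The term $k=2$ proves the claim for the pair $(1,2)$, and relabelling proves it for all pairs. ∎

### 4.4 Limits of fitted pairs

**Proposition 13.** *Let fitted pairs $(W_n,H_n)$ converge weakly to $(W,H)$. Then statements (a) and (b) of Theorem 4 hold for $W$ and $H$. If $q^W_{ij}>0$ almost everywhere for all $i\ne j$, then $H_n\to H$ in total variation.*

**Proof.** We may pass to subsequences. Objects belonging to $H_n$ carry an index $n$, while $q_{ij}$, $r_k$ and $\alpha^\pi$ refer to $H$.

**Step 1: Limit objects.** Weak convergence of copulas implies Kuiper convergence. So $H\ge_{\rm sm}W$, and $q_{n,ij}\to q_{ij}$ uniformly. Lemma 12 and Fatou's lemma prove (b). In particular, $P^H(t)=P^W(t)$ for almost all $t$.

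From now on we define $E_B$, $L_\pi$ and $L$ by means of $H$. This does not change $\lambda$, and every $G\ge_{\rm sm}W$ is still concentrated on $L$. By Lemma 9(b), the restriction of $\bigotimes_{B\in\pi}H_B$ to $L_\pi$ is $\lambda$.

Let $x\in L_\pi$. On a neighbourhood of $x$ and for large $n$, the blocks of $\pi$ are tight by (6), and $r_{n,k}^B=r_{n,k}$ for $k\in B\in\pi$ with $k>\min B$. On this neighbourhood,
$$\ell_n=\alpha_n^\pi-\log h_n^\pi+\sum_{B\in\pi}\ell_n^B, \tag{9}$$
$\alpha_n^\pi$ converges uniformly to the continuous function $\alpha^\pi$, and $h_n^\pi$ is uniformly bounded by Lemma 10. The last property implies $H\ll\lambda$. For $x\in L_\pi$ define
$$g(x)=\sup_{x_n\to x}\ \limsup_nh_n^\pi(x_n),\qquad\kappa(x)=\alpha^\pi(x)-\log g(x)\in[0,\infty].$$
The function $g$ is upper semicontinuous on each $L_\pi$, hence measurable.

Along a subsequence, each $\ell_n^B$ has a $\Gamma$-limit $\ell^B$ (Dal Maso, 1993, Theorem 8.5). This means that $\liminf\ell_n^B(y_n)\ge\ell^B(y)$ whenever $y_n\to y$, with convergence for some *recovery sequence*. The limits are nonnegative and lower semicontinuous. Applying submodularity to two recovery sequences shows that they are submodular.

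Put $\ell=\ell^{[d]}$ and $e_B(t)=\ell^B(t\mathbf 1)$. On $L_\pi$ put
$$e(x)=\sum_{B\in\pi}e_B(t_B)=\sum_{B}(1_{E_B}e_B)(x_{\min B}).$$
By Lemma 11 and Fatou's lemma, each $e_B$ is integrable. So $\int e\,dG$ has the same finite value for all copulas $G$ on $L$.

For rational $v$, let
$$F_{n,B,v}(y)=H_n(X_{B^c}\le v\mid X_B=y),\qquad\bar F_{n,B,v}(y)=H_n(X_{B^c}\ge v\mid X_B=y).$$
By Helly's theorem, we may assume that their values at $y=t\mathbf 1$ converge to monotone functions $F_{B,v}(t)$ and $\bar F_{B,v}(t)$. At continuity points $t$, monotonicity gives the same limits along all sequences $y_n\to t\mathbf 1$.

For $B\in\pi$, $y\le y'$ in $(0,1)^B$ and $v\le z\le\bar v$, we have
$$\frac{F_{n,B,v}(y')}{F_{n,B,v}(y)}\ \le\ \frac{h_n^\pi(y',z)}{h_n^\pi(y,z)}\ \le\ \frac{\bar F_{n,B,\bar v}(y')}{\bar F_{n,B,\bar v}(y)}. \tag{10}$$
The left inequality follows by integrating $h_n(y,z)h_n(y',z')\le h_n(y,z')h_n(y',z)$ over $z'\le v$. The right one is symmetric.

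Call $t$ *exceptional* if one of the following holds:

- some $F_{B,v}$ or $\bar F_{B,v}$ is discontinuous at $t$;
- $t$ is an endpoint of the interval on which one of these functions is positive;
- $e_B(t)<\liminf_{u\downarrow t}e_B(u)$ for some $B$.

There are only countably many such points. In the last case, fix a rational number strictly between the two sides; the corresponding points are isolated from the right. A vector is *generic* if none of its coordinates is exceptional.

**Step 2: At generic $x\in L$, we have $\ell(x)=\kappa(x)+e(x)$, and $g(x)>0$ implies $x\in\operatorname{supp}H$.**

We need this at all generic points because $W$ may charge the boundary of the support of $H$. The inequality $\ell\ge\kappa+e$ follows from (9) along a recovery sequence.

For the converse, let $x\in L_\pi$ and $0<\gamma<g(x)$. Within this step, pass to a subsequence with $x_n\to x$ and $h_n^\pi(x_n)\ge\gamma$. Number the blocks $B_1,\dots,B_s$ so that their values satisfy $t_1\le\dots\le t_s$, and let $A_b=B_1\cup\dots\cup B_b$.

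Choose $\eta>0$ such that (9) holds on the cube of radius $\eta$ around $x$, and $q_{ij}(t_b)>3\eta$ for $i\in B_b$, $j\notin B_b$. By (2), for all $b$ and $T\subset B_b^c$, the probabilities
$$H_n\bigl(X_{B_b}\le t_b-\eta,\ X_T>t_b+\eta\bigr),\qquad H_n\bigl(X_{B_b}>t_b+\eta,\ X_T\le t_b-\eta\bigr) \tag{11}$$
are bounded away from zero. Hence (7) provides a constant $K$ such that, on this cube and for large $n$,
$$h_{n,A_b}\le K\,h_{n,A_{b-1}}\,h_{n,B_b}\qquad(2\le b\le s). \tag{12}$$

Fix $\varepsilon\in(0,\eta)$. We claim that for $a=0,\dots,s$ there are open intervals $J_b\subset(t_b,t_b+\varepsilon)$ and points $u_b\in J_b$, for $b\le a$, such that $e_{B_b}(u_b)\le e_{B_b}(t_b)+\varepsilon$ and, for large $n$,
$$h_n^\pi\ge\gamma\exp(-a\varepsilon)\quad\text{on}\quad\prod_{b\le a}J_b^{B_b}\times\prod_{b>a}\{x_{n,B_b}\}. \tag{13}$$

This is clear for $a=0$. Suppose it holds for $a-1$, and write $B=B_a$. On the set for $a-1$, inequality (12) shows that $h_{n,A_a}$ is at least a positive constant times $\prod_{b\le a}h_{n,B_b}$. For $b<a$, choose a rational $v_b\in J_b$ below $u_b$, and integrate over $(J_b\cap(0,v_b))^{B_b}$. By (2),
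$$H_n\bigl(X_{B_b}\le v_b\mathbf 1\text{ for all }b<a\bigm|X_B=x_{n,B}\bigr)$$
is bounded away from zero.

Choose also a rational $v_*\in(t_a-\eta,t_a)$. By monotonicity and the second probability in (11), $H_n(X_{A_a^c}\le v_*\mathbf 1\mid X_B=x_{n,B})$ is bounded away from zero too. Collect the $v_b$ and $v_*$ in a vector $v$ indexed by $B^c$. Positive correlation gives $F_{B,v}(t_a)>0$.

Replace $J_b$ by $J_b\cap(v_b,1)$ for $b<a$. For large $n$, all coordinates outside $B$ now lie above $v$. Since $t_a$ is not exceptional, there is $t'\in(t_a,t_a+\varepsilon)$ with $F_{B,v}(t')>\exp(-\varepsilon)F_{B,v}(t_a)$. There is also $u_a\in(t_a,t')$ with $e_B(u_a)\le e_B(t_a)+\varepsilon$. Let $J_a\ni u_a$ have its closure in $(t_a,t')$. The left inequality in (10), with $y=x_{n,B}$, proves (13) for $a$.

For $a=s$, (13) and (2) show that $H$ charges the box $\prod_bJ_b^{B_b}$. As $\varepsilon$ is arbitrary, $x\in\operatorname{supp}H$. Let $u$ have value $u_b$ on $B_b$. Inserting recovery sequences for the individual blocks into (9) yields
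$$\ell(u)\le\alpha^\pi(u)-\log\gamma+e(x)+2d\varepsilon .$$
Let $\varepsilon\to0$, use lower semicontinuity, and let $\gamma\uparrow g(x)$.

**Step 3: $H=g\lambda$, and for $H$-almost every $x\in L_\pi$, $h_n^\pi(x_n)\to g(x)$ whenever $x_n\to x$.**

Call a generic $x\in L_\pi$ *inner* if for each $B\in\pi$ there are rational $v<x_{B^c}<\bar v$ with $F_{B,v}(t_B)>0$ and $\bar F_{B,\bar v}(t_B)>0$. We first show that $\lambda$-almost every point of $L\cap\operatorname{supp}H$ is inner.

For $j\notin B$, let $F_{B,j,s}$ be the limit function for the event $\{X_j\le s\}$, and put $\beta(t)=\inf\{s\in\mathbb Q:F_{B,j,s}(t)>0\}$. Let $x\in L_\pi$ be a generic support point. For rational $s>x_j$ and $t<t_B$,
$$F_{B,j,s}(t)\ge H(X_B>t\mathbf 1,\ X_j\le s)>0 .$$
As $t_B$ is not exceptional, $F_{B,j,s}(t_B)>0$. Thus $x_j\ge\beta(t_B)$, and equality defines a $\lambda$-null set. If the inequality is strict for all $j\notin B$, positive correlation provides $v$. The argument for $\bar v$ is symmetric.

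Now let $x$ be inner and $\varepsilon>0$. Applying (10) one block at a time gives an open box $U\ni x$ on which $\log h_n^\pi$ oscillates by at most $\varepsilon$ for large $n$. The ratios $H_n(U)/\prod_BH_{n,B}(U_B)$ converge, since their denominators stay away from zero by (2). They are averages of $h_n^\pi$ over $U$. As $\varepsilon$ is arbitrary, $h_n^\pi(x_n)\to g(x)$ whenever $x_n\to x$.

The same bound shows that $dH/d\lambda$ and $g$ agree up to a factor $\exp(2\varepsilon)$ almost everywhere on $U\cap L_\pi$. So they agree almost everywhere on the support. Off the support, both vanish almost everywhere by Step 2.

If all $q_{ij}^W$ are positive almost everywhere, then $\lambda$ is Lebesgue measure and $h_n\to g$ almost everywhere on $\{g>0\}$. Scheffé's argument gives convergence in total variation.

**Step 4: $\int\kappa\,dW\le\int\kappa\,dH<\infty$.**

Fix $\varepsilon>0$. For a partition $P$, let $D_P=\{t:P^W(t)=P^H(t)=P\}$. Say that a compact interval $I\subset(0,1)$ has *type $P$* if

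- its endpoints belong to $D_P$ and are density points of $D_P$;
- $|I\setminus D_P|<\varepsilon|I|$;
- $q_{ij}>3\cdot2^d|I|$ on $I$ whenever $P$ separates $i$ and $j$.

By the Lebesgue density theorem and the Vitali covering theorem, there are finitely many disjoint intervals $I$, of types $P_I$, with total length greater than $1-\varepsilon$. Their endpoints can be varied over sets of positive measure without destroying these properties. By Lemma 11 and Fatou's lemma, we may choose them, and a subsequence, so that $\ell_n^B(t\mathbf 1)$ is bounded in $n$ for all endpoints $t$ and all $B$.

Define
$$m_n(x)=\sum_I\sum_{B\in P_I}\Bigl[\ell_n^B(x_B^I)-1\{x_{\min B}\notin I\}\,\ell_n^B\bigl(x^I_{\min B}\mathbf 1\bigr)\Bigr].$$
Each subtracted term depends on one coordinate only. So $m_n$ is bounded and submodular, and (5) gives
$$\int(\ell_n-m_n)\,dW_n\ \le\ \int(\ell_n-m_n)\,dH_n. \tag{14}$$

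We need two bounds on the integrand. For $i,j$ in one block of $P_I$ we have $q_{ij}\le|I|$ on $I$. So for large $n$, (6) shows that $B\in P_I$ is tight at every $x$ with $x_B\in I^B$. Lemma 10 gives $\sum_{B\in P_I}\ell_n^B(x_B^I)\le\ell_n(x^I)$. With (3), this yields a constant $K$, independent of $n$, such that
$$-K\le\ell_n-m_n\le\ell_n+K\quad\text{everywhere}. \tag{15}$$

Call $x$ *unbroken* if, for each $I$ and $B\in P_I$, the coordinates in $B$ lie all below, all inside or all above $I$. Then $m_n(x)$ is a sum of terms $\ell_n^B(x_B)$ over disjoint tight sets. Completing these sets by singletons to a partition, Lemma 10 gives
$$0\le\ell_n-m_n\le\ell_n\quad\text{at unbroken points}. \tag{16}$$
By the choice of endpoints, almost every point under $W$ or $H$ has a neighbourhood of unbroken points.

Let $\Gamma_\varepsilon$ consist of the unbroken $x\in L$ each of whose coordinates lies in $\operatorname{int}(I)\cap D_{P_I}$ for some $I$. Its complement has probability at most $2d\varepsilon$ under $W$ and under $H$. Near a point of $\Gamma_\varepsilon\cap L_\pi$, identity (9) gives
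$$\ell_n-m_n=\alpha_n^\pi-\log h_n^\pi .$$

By Skorokhod's theorem, represent $W_n\to W$ and $H_n\to H$ by almost surely convergent random vectors. Fatou's lemma, (15), (16) and the definition of $g$ show that the left side of (14) has limit inferior at least $\int_{\Gamma_\varepsilon}\kappa\,dW$.

On the right side, the integrands are uniformly integrable by (15) and Lemma 11. If the limit vector lies in $\Gamma_\varepsilon$, they converge almost surely to $\kappa$ by Step 3. The remaining event contributes at most $C\sqrt\varepsilon$ in the limit, by (16) and the Cauchy–Schwarz inequality. Therefore
$$\int_{\Gamma_\varepsilon}\kappa\,dW\ \le\ \int\kappa\,dH+C\sqrt\varepsilon .$$
Take $\varepsilon=2^{-m}$ and apply the Borel–Cantelli lemma and Fatou's lemma. Finally,
$$\int\kappa\,dH\le\int\ell\,dH\le\liminf_n\int\ell_n\,dH_n\le C .$$

**Step 5: Conclusion.** Let $G\ge_{\rm sm}W$. By (4), $\int\ell\,dG\le\int\ell\,dW$. Almost every point under a copula is generic. Subtracting the common integral of $e$, Steps 2 and 4 give
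$$\int\kappa\,dG\le\int\kappa\,dW\le\int\kappa\,dH<\infty .$$
By Step 3,
$$\log\frac{dH}{d\nu_W}(x)=-\kappa(x)+\sum_{k\ge2:\ r_k^W(x_k)>0}\log\frac{2^dr_k^W(x_k)}{r_k(x_k)} .$$
By (b), each term of the sum is an integrable function of one coordinate. Hence the right side is $G$-integrable, with integral at least $D(H\|\nu_W)$, which is finite.

If $G\ll\nu_W$, then $G\ll H$ because $\kappa<\infty$ $G$-almost everywhere. The chain rule now gives the inequality in (a). If $G\not\ll\nu_W$, it is trivial. ∎

### 4.5 Proofs for Section 3

For a distribution $R$, let $T_m$ round each coordinate up to the next marginal quantile of order $1/m,\dots,(m-1)/m$. Values above the last quantile are sent to one larger point. Then $T_mR$ has finite support and $\|T_mR-R\|_{\rm K}\le C/m$. The same bound holds for every distribution with the marginals of $R$. The map $T_m$ preserves MTP2 and $\le_{\rm sm}$.

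**Proof of Theorem 2.** Suppose that regular $R_n,R_n'$ satisfy $\|R_n-R_n'\|_{\rm K}\to0$, while $\|\Pi R_n-\Pi R_n'\|_{\rm K}$ stays away from zero. The set of copulas is compact. By Lemma 9(a), along a subsequence the fitted pairs converge to $(W,H)$ and $(W,H')$ with the same $W$. By Proposition 13, $H$ and $H'$ are both the unique minimizer in Theorem 4(a), so $H=H'$.

The distribution function of $\Pi R_n$ is that of its copula, evaluated at the marginal distribution functions of $R_n$. Copula distribution functions are Lipschitz. So $\|\Pi R_n-\Pi R_n'\|_{\rm K}\to0$ along the subsequence, a contradiction.

Thus $\Pi$ is uniformly continuous on the regular distributions. These are dense in the complete metric space of all distributions, so there is a unique continuous extension, and it is uniformly continuous. By the last part of Lemma 1, it agrees with $\Pi$ on all finitely supported distributions.

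Both MTP2 and $\le_{\rm sm}$ pass to Kuiper limits. If $R$ is MTP2, then $\Pi R=\lim\Pi T_mR=\lim T_mR=R$. ∎

**Proof of Theorem 4.** Take regular $R_n\to R$. By Theorem 2 and Lemma 9(a), the fitted pairs converge to $(W,H)$, so Proposition 13 gives (a) and (b). It also gives the density and the convergence in (c) for regular $R_n$.

A finitely supported $R_n$ can be made regular by mixing it with a small multiple of $(R_n)_\otimes$. This preserves the marginals. By Lemma 1, the multiple can be chosen so that $R_n$ and $\Pi R_n$ change by at most $1/n$ in total variation.

Finally, if $q^W_{ij}$ vanishes on a set of positive measure, then $H\{x_i=x_j\}>0$ by Lemma 9(b), so $H$ has no density. ∎

**Proof of Corollary 5.** For $G\ge_{\rm sm}R$, data processing and Lemma 1 give
$$I(G)\ge I(T_mG)\ge I(\Pi T_mR)+D(T_mG\|\Pi T_mR).$$
Theorem 2 and joint lower semicontinuity of relative entropy yield (1).

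By Lemma 1, $I(\Pi T_mR)$ is a limit of values $\Lambda(\theta\circ T_m)$ with $\theta$ finite and supermodular on the grid. Hence $\sup\Lambda\ge\liminf_m I(\Pi T_mR)\ge I(\Pi R)$. If $I(\Pi R)<\infty$, then $R\le_{\rm sm}\Pi R$ implies
$$\Lambda(\theta)\le I(\Pi R)-D(\Pi R\|R_\theta).$$
Pinsker's inequality completes the proof. ∎

**Proof of Corollary 7.** Boxes form a Vapnik–Chervonenkis class. So $\|\hat R_n-R\|_{\rm K}\to0$ almost surely, and its mean is at most $Cn^{-1/2}$ for every $R$. Apply Theorems 2 and 4(c). ∎

**Proof of Lemma 8.** Fix a smooth $\psi\not\equiv0$ with compact support in $(0,1)$, and let $s_N(t)=N^{-1}(\psi(t)\sin Nt)'$. For a small fixed $\tau>0$, the function $1+\tau\prod_is_N(x_i)$ is the density of a copula $W_N$ with $\|W_N-U\|_{\rm K}=O(N^{-d})$.

For a supermodular step function $f$, the derivative $\partial_1\partial_2f$ is a nonnegative measure. Integration by parts in $x_1,x_2$ therefore shows, for a large constant $K$ and all large $N$, that $W_N$ is dominated by the copula with density $1+KN^{-2}(1-2x_1)(1-2x_2)$. By Corollary 5, $I(\Pi W_N)\to0$. Hence $\Pi W_N\to U$ in total variation.

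For a large constant $K'$, the function
$$f_N(x)=\prod_is_N(x_i)+K'N^2\sum_{i<j}x_ix_j$$
is supermodular. As $d\ge3$,
$$\int f_N\,d(\Pi W_N-U)\ \ge\ \int f_N\,d(W_N-U)=\tau\Bigl(\int_0^1s_N^2\,dt\Bigr)^d,$$
which has a positive limit. On the left, the product term contributes $o(1)$, and the sum contributes at most $d^2K'N^2\|\Pi W_N-U\|_{\rm K}$. ∎

## References

Barber, R. F. and Samworth, R. J. (2021). Local continuity of log-concave projection, with applications to estimation under model misspecification. *Bernoulli* 27.

Colangelo, A., Müller, A. and Scarsini, M. (2006). Positive dependence and weak convergence. *J. Appl. Probab.* 43.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.

Dal Maso, G. (1993). *An Introduction to Γ-Convergence.* Birkhäuser.

Dümbgen, L. and Mösching, A. (2023). On stochastic orders and total positivity. *ESAIM Probab. Stat.* 27. arXiv:2209.07868.

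Dümbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. *Ann. Statist.* 39.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications.* Gordon and Breach.

Ghosal, P., Nutz, M. and Bernton, E. (2022). Stability of entropic optimal transport and Schrödinger bridges. *J. Funct. Anal.* 283.

Hütter, J.-C., Mao, C., Rigollet, P. and Robeva, E. (2020). Optimal rates for estimation of two-dimensional totally positive distributions. *Electron. J. Stat.* 14.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *J. Multivariate Anal.* 10.

Lauritzen, S., Uhler, C. and Zwiernik, P. (2019). Maximum likelihood estimation in Gaussian models under total positivity. *Ann. Statist.* 47.

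Lauritzen, S., Uhler, C. and Zwiernik, P. (2021). Total positivity in exponential families with application to binary variables. *Ann. Statist.* 49.

Mösching, A. and Dümbgen, L. (2024). Estimation of a likelihood ratio ordered family of distributions. *Stat. Comput.* 34. arXiv:2007.11521.

Müller, A. and Scarsini, M. (2000). Some remarks on the supermodular order. *J. Multivariate Anal.* 73.

Robeva, E., Sturmfels, B., Tran, N. and Uhler, C. (2021). Maximum likelihood estimation for totally positive log-concave densities. *Scand. J. Stat.* 48.

Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Ann. Probab.* 8.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26.
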